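# The Precision Cost of Coded Sequential Computation

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coded sequential computation problem of Zhu *et al.* [1], each of $L$ processors evaluates $n$ inner products, and any $\ell$ processors must deliver the first $h_\ell$ entries of a matrix-vector product. Under exact recovery, the different values of $\ell$ compete for the same rows. We show that the competition disappears once an arbitrarily small error is allowed: a single code attains $h_\ell=n\ell$ for every $\ell$. The cost reappears as numerical precision. We give a coding theorem for this cost, and a converse that covers all stored matrices and all decoders. Together they determine the high-accuracy cost of every configuration, both in the limit of many rows per processor and for one row per processor. They are within a factor of two in all other cases. As an application, attaining $h_\ell=n\ell$ takes exactly $L$ computed digits per delivered digit, whereas for large $n$ any smaller fixed fraction of $n\ell$ takes $\Theta(\log L)$ digits, with a leading constant that we determine.

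## I. Introduction

A distributed computation is held up by its slowest processors. Lee *et al.* [2] used maximum distance separable (MDS) codes to protect matrix-vector multiplication against such stragglers, and Ferdinand and Draper [3] used codes to obtain approximate products early. Zhu *et al.* [1] formulated the general sequential problem. Each of $L$ processors stores $n$ coded rows, and any $\ell$ processors must determine the products of an input vector with the first $h_\ell=k_1+\dots+k_\ell$ rows of a matrix. Their layered MDS code supplies an optimization algorithm with approximations of increasing rank.

Exact recovery forces $\sum_\ell k_\ell/\ell\le n$, an inequality familiar from priority encoding transmission [4] and multilevel diversity coding [5], [6]. For example, if the first processor to finish delivers $n$ products, then the later ones add nothing. Real processors round their results, however, so exact recovery is not available in any case. For matrix-matrix multiplication, Jeong *et al.* [7] showed that a small error can nearly halve the recovery threshold, and Kiani and Draper [8] extended their construction to several resolutions. Wang, Jia and Jafar [9] showed that the code of [7] pays for its gain with longer words. Tang *et al.* [10] traded word length against threshold for integer matrices. These works study particular constructions, and do not give the least precision needed to serve many thresholds with one code.

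In this paper, we ask which configurations $(k_1,\dots,k_L)$ become feasible when an error $\epsilon$ is allowed, and how much precision each of them needs. The first question has a simple answer: only the dimension bounds $h_\ell\le n\ell$ remain. For the second, call $\log(1/\epsilon)$ bits a *digit*. We show that, for large $n$, an average of $p$ digits per inner product suffices exactly when there are numbers $0=\tau_0\le\tau_1\le\dots\le\tau_L\le np$ with
$$h_\ell\le\sum_{a=1}^{\ell}\min\{n,\ \tau_\ell-\tau_{a-1}\},\qquad \ell=1,\dots,L.$$
More precisely, for every $n$ an integer solution is sufficient and a real solution is necessary. We also show that the integer solution is optimal for $n=1$, and within a factor of two of optimal for every $n$. For a fixed $n\ge2$, the exact cost of a general configuration remains open.

The code places less important products at smaller amplitudes in the same row. This device appears in [7], [8], in Bini's approximate bilinear algorithms [11], and in correlating transforms for multiple descriptions [12], [13]. Our contribution is the optimal way to use it, and above all the converse. The converse starts from conditional entropies of subsets, in the tradition of [14], [4], [5], and combines them with the ranks and principal minors of covariance matrices. It can require $L$ digits where the bound of [4], [5] requires only about $\ln L$.

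## II. Trading Precision for Thresholds: an Overview

Take $L=3$ processors with $n=1$ row each. Let $x_1,x_2,x_3\in[-1,1]$ be the desired products, in order of importance. Fix distinct numbers $\xi_1,\xi_2,\xi_3$ and a small $\delta>0$. The table lists three codes, each of which recovers products with error $O(\delta)$.

| Result of processor $j$ | Tolerated rounding error | $(h_1,h_2,h_3)$ |
|---|---|---|
| $x_1+\xi_jx_2+\xi_j^2x_3$ | $\delta$ | $(0,0,3)$ |
| $x_1+\delta\xi_jx_2+\delta\xi_j^2x_3$ | $\delta^2$ | $(1,1,3)$ |
| $x_1+\delta\xi_jx_2+\delta^2\xi_j^2x_3$ | $\delta^3$ | $(1,2,3)$ |

The first code is an ordinary MDS code. In the second, a single result is already close to $x_1$. Three results determine $x_1,\delta x_2,\delta x_3$, but the user must then divide by $\delta$, so the results need twice as many digits. In the third code, every processor that finishes delivers a new product, and the results need three times as many digits.

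Each extra digit thus gives a row one more recovery threshold. With $n$ rows, we may choose different thresholds for different rows. We could also mix the rows, use unrelated amplitudes, and treat the processors unequally. Such choices can help in small systems (Section IV-C), but the converse shows that their benefit vanishes as $n$ grows.

## III. Coding for Sequential Multiplication with Finite Precision

Logarithms are to base 2, $\|\cdot\|$ is the Euclidean or spectral norm, and $[L]=\{1,\dots,L\}$. Fix a nonzero configuration $(k_1,\dots,k_L)$ of nonnegative integers, and put $h_\ell=k_1+\dots+k_\ell$. Let $A\in\mathbb R^{h_L\times m}$ have orthonormal rows, as in the application in [1], where the rows are singular vectors. Write $A_{[\ell]}$ for its first $h_\ell$ rows.

Processor $j$ stores a matrix $B_j\in\mathbb R^{n\times m}$, which may depend on $A$ in any way. Given an input $z$ with $\|z\|\le1$, it returns the vector $y_j$ obtained by rounding each entry of $B_jz$ to the nearest integer. Any other rounding step can be obtained by rescaling the rows. The result of a row $u$ occupies $\log(1+2\|u\|)$ bits, to within one bit. We therefore define the *load* of a scheme as
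$$W=\max_{j\in[L]}\ \sum_{\text{rows }u\text{ of }B_j}\log(1+2\|u\|).$$

**Property 1** (Sequential computation with error $\epsilon$). For every $\ell\in[L]$ and every set $S$ of $\ell$ processors, there is a function $\mathcal D_S$ such that
$$\big\|\mathcal D_S\big((y_j)_{j\in S}\big)-A_{[\ell]}z\big\|\le\epsilon\qquad\text{whenever }\|z\|\le1 .$$

Let $W^*(\epsilon)$ be the infimum of the loads of schemes with Property 1. The *precision cost* of the configuration is
$$p^*=\limsup_{\epsilon\to0}\frac{W^*(\epsilon)}{n\log(1/\epsilon)} .$$
This is the number of digits per row. Our lower bounds hold equally for the lower limit. A scheme with exact recovery gives $p^*\le1$, by scaling its matrices by a constant times $1/\epsilon$.

### A. The coding scheme

A *schedule* is a real sequence $0=\tau_0\le\tau_1\le\dots\le\tau_L$. It *supports* the configuration if
$$h_\ell\le H_\ell(\tau):=\sum_{a=1}^{\ell}\min\{n,\ \tau_\ell-\tau_{a-1}\}\qquad\text{for all }\ell\in[L]. \tag{1}$$
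A supporting schedule exists if and only if $h_\ell\le n\ell$ for all $\ell$, since one may then take $\tau_\ell=n\ell$. Let $p_{\mathbb R}$ be the least value of $\tau_L/n$ over supporting schedules, and let $p_{\mathbb Z}$ be the least value over supporting schedules with integer entries.

Both numbers can be computed in one pass. For $\ell=1,\dots,L$, take $\tau_\ell$ to be the least real number, or the least integer, that is at least $\tau_{\ell-1}$ and satisfies (1). Since $H_\ell$ is nonincreasing in $\tau_1,\dots,\tau_{\ell-1}$, induction shows that this schedule is minimal in every entry. The minimal real schedule is rational.

For $D\subseteq[L]$, let $\lfloor\ell\rfloor_D$ be the largest element of $D\cup\{0\}$ that is at most $\ell$. Given a schedule and $\theta\in(0,n]$, define the set of thresholds
$$D_\theta=\{\ell\in[L]:\ (\tau_{\ell-1},\tau_\ell]\text{ contains a point of }\theta+n\mathbb Z\}.$$

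**Lemma 1.** Every schedule satisfies $|D_\theta|\le\lceil\tau_L/n\rceil$ and
$$\int_0^n\lfloor\ell\rfloor_{D_\theta}\,d\theta=H_\ell(\tau),\qquad\int_0^n|D_\theta|\,d\theta\le\tau_L .$$
For an integer schedule, the integrals equal the corresponding sums over $\theta\in[n]$.

All proofs are in the Appendix.

**Coding scheme:** Take a supporting integer schedule, a number $\delta\in(0,1)$, and $\xi_j=j/L$. For $\theta\in[n]$, write $D_\theta=\{d_1<\dots<d_q\}$ and $d_0=0$. Row $\theta$ has $d_q$ slots, and slot $a$ holds a vector $v_{\theta,a}$. Let $g(a)$ be the index $i$ with $d_{i-1}<a\le d_i$. We say that slot $a$ *opens* at level $d_{g(a)}$.

Sort the slots of all $n$ rows by the level at which they open. Fill them with the rows of $A$ in order, and put zero vectors in any that remain. Row $\theta$ of $B_j$ is
$$\delta^{-q}\sum_{a=1}^{d_q}\delta^{\,g(a)-1}\,\xi_j^{\,a-1}\,v_{\theta,a}. \tag{2}$$

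**Example:** The three codes of Section II have the threshold sets $\{3\}$, $\{1,3\}$ and $\{1,2,3\}$.

**Theorem 1** (Coding scheme). Suppose that $h_\ell\le n\ell$ for all $\ell$. There is a constant $C_L$, depending only on $L$, such that for every $\epsilon\in(0,1)$,
$$W^*(\epsilon)\le n\,p_{\mathbb Z}\,\log\frac{C_L\sqrt n}{\epsilon}.$$
The bound is met by a scheme in which no row uses more than $\lceil p_{\mathbb Z}\rceil\log(C_L\sqrt n/\epsilon)$ bits.

### B. The converse

**Theorem 2** (Converse for all schemes). Let $0<\epsilon<1/(L\sqrt{6n})$. If a scheme of load $W$ has Property 1, then $h_\ell\le n\ell$ for all $\ell$, and
$$W\ge n\,\max\Big\{p_{\mathbb R},\ \frac{p_{\mathbb Z}}2\Big\}\,\log\frac1{L\sqrt{6n}\,\epsilon}.$$
If $n=1$, the maximum can be replaced by $p_{\mathbb Z}$.

The two theorems give the main result.

**Corollary 1** (Precision cost). Suppose that $h_\ell\le n\ell$ for all $\ell$, and let $R$ be the number of nonzero $k_\ell$. Then
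$$\max\{p_{\mathbb R},\ p_{\mathbb Z}/2\}\le p^*\le p_{\mathbb Z}\le p_{\mathbb R}+R/n ,$$
and $p^*=p_{\mathbb Z}$ when $n=1$. If $n$ and all the $k_\ell$ are multiplied by a positive integer $c$, the precision cost tends to $p_{\mathbb R}$ as $c\to\infty$. It equals $p_{\mathbb R}$ whenever $c$ clears the denominators of the minimal real schedule.

*Remark 1* (Comparison with priority encoding). With $h_0=0$, put
$$\Phi(h)=\sum_{\ell=1}^L\frac{h_\ell-h_{\ell-1}}{\ell}=\sum_{\ell=1}^L\frac{k_\ell}{\ell}.$$
This is a linear function of $h_1,\dots,h_L$ with positive coefficients. Dropping the cap $n$ in (1) gives $h_\ell\le\sum_{i\le\ell}i(\tau_i-\tau_{i-1})$, and hence $\Phi(h)\le np_{\mathbb R}$. Equality holds if $\Phi(h)\le n$, as the schedule $\tau_\ell=\sum_{i\le\ell}k_i/i$ shows. The quantity $\Phi(h)$ is the number of digits per packet needed by an unrestricted encoder that already knows $Az$ [4], [5]. The cap in (1) measures the extra cost of having only $n$ inner products per processor.

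*Remark 2* (Scope). Theorem 2 uses the assumptions that $z$ ranges over a ball and that the decoder sees $z$ only through the results. It does not cover data confined to a known grid, where exact integer products can be packed into one word as in [10].

*Remark 3.* We do not use the converse for exact recovery in [1, Theorem 2], which fails as stated. For $L=4$ and $n=1$, a $(4,2)$ MDS code achieves $(0,1,1,0)$, although the condition in that theorem would read $5\le4$.

## IV. The Precision Cost: Examples

### A. Equal gains from all processors

Suppose that every processor, on finishing, should add the same number of products.

**Corollary 2.** Let $k_\ell=\alpha n$ for all $\ell$. If $\alpha=1$, then $p^*=L$ for every $n$. If $0<\alpha<1$, let $\beta>0$ solve $1-e^{-\beta}=\alpha\beta$. Then
$$\frac{\ln L}{\beta}-\frac1{\beta(\alpha-e^{-\beta})}\ \le\ p^*\ \le\ \frac{\ln L}{\beta}+1+\frac Ln .$$

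For $n\ge L$, giving up any fixed fraction of the products therefore reduces the cost from $L$ digits to $\Theta(\log L)$ digits. At $\alpha=1/2$, the leading constant is $1/\beta\approx0.63$. The bound of Remark 1 gives the constant $\alpha$, which is always strictly smaller than $1/\beta$.

### B. Computing against a deadline

Let $w_\ell$ be the probability that exactly $\ell$ processors finish before a deadline. The expected number of products guaranteed by then is $\sum_\ell w_\ell h_\ell$. This design problem has an exact solution for every $n$.

**Corollary 3.** For every positive integer $p$ and all weights $w_\ell\ge0$,
$$\max_{(k_1,\dots,k_L):\ p^*\le p}\ \sum_\ell w_\ell h_\ell\;=\;n\max_{D\subseteq[L],\ |D|\le p}\ \sum_\ell w_\ell\lfloor\ell\rfloor_D .$$

For this objective, $p$ digits are worth exactly $p$ thresholds, and all rows can use the same ones.

### C. Numerical examples

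*Example 1.* The Lasso experiments in [1] use $L=4$, $n=10$ and a matrix of rank 38. One of their codes gives the ranks $(h_1,\dots,h_4)=(0,0,6,38)$. The other gives $(5,15,15,15)$, so it responds early but never reaches the full matrix.

Consider the ranks $(5,15,19,38)$, which dominate both. Exact recovery is impossible, because $\Phi(h)>16$. The minimal real schedule is $(\tau_1,\dots,\tau_4)=(5,10,12,20)$, so $p^*=2$. The code has two rows with thresholds $\{1,3\}$, three with $\{1,4\}$ and five with $\{2,4\}$.

*Example 2.* Keep $L=4$ and $n=10$, and suppose that each processor meets the deadline independently with probability $1/2$. Corollary 3 gives the following optimal values.

| Digits $p$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Thresholds | $\{2\}$ | $\{2,3\}$ | $\{1,2,3\}$ | $\{1,2,3,4\}$ |
| Expected products | 13.75 | 16.875 | 19.375 | 20 |

*Example 3* (A small system). The cost can lie strictly between $p_{\mathbb R}$ and $p_{\mathbb Z}$. Take $L=3$, $n=2$ and the configuration $(0,1,2)$, for which $p_{\mathbb R}=7/12$ and $p_{\mathbb Z}=1$. Let $v_1,v_2,v_3$ be the rows of $A$, and put $x_i=v_iz$. Processors 1 and 2 store one row each, namely $\delta^{-3/2}(v_1\pm\delta^{1/2}v_2)$. Processor 3 stores $\delta^{-1/2}v_2$ and $\delta^{-1}v_3$.

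Processors 1 and 2 together give $x_1$ and $x_2$ with error $O(\delta)$. Processor 3 gives $x_3$ with error $O(\delta)$ and $x_2$ with error $O(\delta^{1/2})$. The latter is enough to extract $x_1$ with error $O(\delta)$ from either of the other results. Every processor uses $3/2$ digits, so $p^*\le3/4$.

In the other direction, apply Lemma 2 of the Appendix with $(\ell,s,r)=(2,0,1)$ and $(3,0,3)$. It gives $\tau_2\ge1$ and $3\tau_3-\tau_2\ge3$, so $\tau_3\ge4/3$ and $p^*\ge2/3$.

## V. Appendix

*Proof of Lemma 1.* For $1\le a\le\ell$, we have $\lfloor\ell\rfloor_{D_\theta}\ge a$ if and only if $(\tau_{a-1},\tau_\ell]$ meets $\theta+n\mathbb Z$. The set of such $\theta\in(0,n]$ has measure $\min\{n,\tau_\ell-\tau_{a-1}\}$. Summing over $a$ gives the first integral.

Next, $|D_\theta|$ is at most the number of points of $\theta+n\mathbb Z$ in $(0,\tau_L]$. This number is at most $\lceil\tau_L/n\rceil$, and its integral is $\tau_L$. Finally, an integer schedule has $D_\theta=D_{\lceil\theta\rceil}$. ∎

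*Proof of Theorem 1.* Use the minimal integer schedule. By Lemma 1, the number of slots open by level $\ell$ is $\sum_\theta\lfloor\ell\rfloor_{D_\theta}=H_\ell(\tau)\ge h_\ell$. These slots therefore contain all rows of $A_{[\ell]}$.

Let $\kappa\ge1$ be the largest $\infty$-operator norm of the inverse of a Vandermonde matrix $(\xi_j^{a-1})_{j\in S,\,a\le|S|}$, over nonempty $S\subseteq[L]$. Set
$$\delta=\frac{\epsilon}{\kappa(L+1)\sqrt{nL}} .$$

Suppose that $\ell$ processors have finished. Fix a row $\theta$ with $\lfloor\ell\rfloor_{D_\theta}=d_i>0$, and put $x_a=v_{\theta,a}z\in[-1,1]$. By (2), the result $y_{j,\theta}$ satisfies
$$\delta^qy_{j,\theta}=\sum_{a=1}^{d_i}\xi_j^{a-1}\,\delta^{g(a)-1}x_a+e_j,\qquad |e_j|\le L\delta^i+\tfrac12\delta^q\le(L+1)\delta^i .$$
Here $e_j$ collects the slots $a>d_i$ and the rounding error.

Invert the Vandermonde matrix of any $d_i$ finished processors. This gives each $\delta^{g(a)-1}x_a$ with $a\le d_i$ to within $\kappa(L+1)\delta^i$. Since $g(a)\le i$, it gives $x_a$ to within $\kappa(L+1)\delta=\epsilon/\sqrt{nL}$. As $h_\ell\le nL$, Property 1 follows.

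The row (2) is zero if $q=0$, and otherwise has norm at most $L\delta^{-q}$. It therefore uses at most $q\log((2L+1)/\delta)$ bits. Both claims now follow from Lemma 1, with $C_L=\kappa(L+1)(2L+1)\sqrt L$. ∎

The converse rests on the following lemma, which is stronger than (1).

**Lemma 2.** Suppose that a scheme of load $W$ has Property 1, and that $b:=\log\frac1{L\sqrt{6n}\,\epsilon}>0$. Then $h_\ell\le n\ell$ for all $\ell$. Moreover, there is a schedule with $\tau_L\le W/b$ such that
$$r\le\sum_{a=s+1}^{\min\{s+r,\ \ell\}}(\tau_\ell-\tau_{a-1}) \tag{3}$$
for all $\ell\in[L]$ and all integers $s\ge0$ and $1\le r\le h_\ell-ns$.

*Proof.* **Step 1: Reduction to covariance matrices.** For $S\subseteq[L]$, put $M_S=I+4\sum_{j\in S}B_j^TB_j$. Let $|S|=\ell$ and $z^TM_Sz<1$. Then $\|z\|<1$, and every processor in $S$ returns zero on both $z$ and $-z$. The decoder gives one answer for these two inputs, so $\|A_{[\ell]}z\|\le\epsilon$. Hence $\|A_{[\ell]}M_S^{-1/2}\|\le\epsilon$.

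Let $Z\in\mathbb R^m$ and $N_1,\dots,N_L\in\mathbb R^n$ be independent standard Gaussian vectors. Put $Y_j=2B_jZ+N_j$ and $X_\ell=A_{[\ell]}Z$, and write $Y_S=(Y_j)_{j\in S}$. All variables below are jointly Gaussian, so conditional covariances are deterministic and decrease under further conditioning. Since $\operatorname{Cov}(Z\mid Y_S)=M_S^{-1}$, we obtain
$$\operatorname{Cov}(X_\ell\mid Y_S)\preceq\epsilon^2I\qquad\text{whenever }|S|\ge\ell. \tag{4}$$
On the other hand, $\operatorname{Cov}(X_\ell)=I$, and conditioning on $Y_S$ subtracts a matrix of rank at most $n|S|$. So for every $S$,
$$\operatorname{Cov}(X_\ell\mid Y_S)\text{ has at least }h_\ell-n|S|\text{ eigenvalues equal to }1. \tag{5}$$
Comparing (4) and (5) gives $h_\ell\le n\ell$.

**Step 2: The schedule.** Let $f(S)=\frac12\log\det\operatorname{Cov}(Y_S)$, with $f(\emptyset)=0$. For $j\notin S$, put
$$f(j\mid S)=f(S\cup\{j\})-f(S)=\tfrac12\log\det\operatorname{Cov}(Y_j\mid Y_S).$$
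This quantity is nonincreasing in $S$, and it is nonnegative because of the noise $N_j$. Define $\sigma_L=0$ and
$$\sigma_\ell=\max_{|U|=\ell+1}\ \min_{j\in U}\ f(j\mid U\setminus j),\qquad 0\le\ell<L .$$
Deleting an element from a maximizing set shows that $\sigma_{\ell-1}\ge\sigma_\ell$ for $\ell<L$, and clearly $\sigma_{L-1}\ge\sigma_L$. Hadamard's inequality gives
$$f(\{j\})\le\sum_{\text{rows }u\text{ of }B_j}\tfrac12\log(1+4\|u\|^2)\le W,$$
so $\sigma_0\le W$. Therefore $\tau_\ell=(\sigma_0-\sigma_\ell)/b$ is a schedule with $\tau_L\le W/b$.

**Step 3: The estimator has small coefficients.** Fix $\ell,s,r$ as in the statement, and write $X=X_\ell$. Note that $s<\ell$, because $ns<h_\ell\le n\ell$. We choose a set $U$ and, for each $j\in U$, an observation $O_j$.

- If $\ell<L$, let $U$ attain the maximum defining $\sigma_\ell$, and let $O_j=Y_{U\setminus j}$.
- If $\ell=L$, let $U=[L]$ and $O_j=(Z,Y_{U\setminus j})$.

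Put $K_j=\operatorname{Cov}(Y_j\mid O_j)$. In both cases, every $j\in U$ satisfies
$$\tfrac12\log\det K_j\ge\sigma_\ell,\qquad\operatorname{Cov}(X\mid O_j)\preceq\epsilon^2I. \tag{6}$$

Let $\tilde Y_j=K_j^{-1/2}Y_j$, so that $\operatorname{Cov}(\tilde Y_j\mid O_j)=I$. Write
$$\hat X=\mathbb E[X\mid Y_U]=\sum_{j\in U}G_j\tilde Y_j,\qquad E=X-\hat X .$$
The error $E$ is independent of $Y_U$, and $\operatorname{Cov}(E)\preceq\epsilon^2I$ by (4). Given $O_j$, only the $j$-th term of $\hat X$ is random. Hence
$$G_jG_j^T=\operatorname{Cov}(X-E\mid O_j)\preceq2\operatorname{Cov}(X\mid O_j)+2\operatorname{Cov}(E)\preceq4\epsilon^2I. \tag{7}$$

**Step 4: A large principal minor.** Choose $S\subseteq U$ with $|S|=s$ so that $f(S)$ is as large as possible. Let $\Gamma=\operatorname{Cov}(\tilde Y_{U\setminus S}\mid Y_S)$, and let $G$ be the block row $(G_j)_{j\in U\setminus S}$. By (7), $\|G\|^2\le4L\epsilon^2$. We also have
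$$\operatorname{Cov}(X\mid Y_S)=G\Gamma G^T+\operatorname{Cov}(E).$$
By (5), the $r$-th largest eigenvalue of $G\Gamma G^T$ is at least $1-\epsilon^2\ge3/4$. So $\Gamma$ has $r$ eigenvalues that are at least $3/(16L\epsilon^2)\ge1/(6L\epsilon^2)$.

The sum of the $r\times r$ principal minors of $\Gamma$ is the $r$-th elementary symmetric function of its eigenvalues, so it is at least $(6L\epsilon^2)^{-r}$. There are at most $(nL)^r$ such minors. One of them is therefore at least
$$(6nL^2\epsilon^2)^{-r}=2^{2rb}.$$
Its coordinates belong to a set $T\subseteq U\setminus S$ of at most $r$ processors.

Add the remaining coordinates of $\tilde Y_T$ to this minor one at a time. Adding a coordinate of $\tilde Y_j$ multiplies the determinant by the variance of that coordinate given $Y_S$ and the coordinates already present. This is at least its variance given $O_j$ and all other coordinates of $\tilde Y_j$, which equals 1. Thus $\det\operatorname{Cov}(\tilde Y_T\mid Y_S)\ge2^{2rb}$. Undoing the normalization and using (6), we get
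$$rb\le f(S\cup T)-f(S)-|T|\,\sigma_\ell . \tag{8}$$

**Step 5: Deleting processors.** By the definition of $\sigma_{a-1}$, every set of $a$ processors has an element whose deletion lowers $f$ by at most $\sigma_{a-1}$. Delete such elements from $S\cup T$ until a set $S'$ of size $s$ remains. Since $S'\subseteq U$, the choice of $S$ gives $f(S')\le f(S)$. Hence
$$f(S\cup T)-f(S)\le\sum_{a=s+1}^{s+|T|}\sigma_{a-1}.$$
Together with (8), this yields
$$r\le\sum_{a=s+1}^{s+|T|}\frac{\sigma_{a-1}-\sigma_\ell}{b}=\sum_{a=s+1}^{s+|T|}(\tau_\ell-\tau_{a-1}).$$
Here $|T|\le r$ and $s+|T|\le\ell+1$. The terms with $a\le\ell$ are nonnegative, and the term with $a=\ell+1$, if present, is zero. This proves (3). ∎

*Proof of Theorem 2.* Let $\tau$ be the schedule of Lemma 2. Since $\tau_L\le W/b$, it suffices to show that $\tau$ and $\lfloor2\tau\rfloor$ support the configuration, and that $\lfloor\tau\rfloor$ does so when $n=1$. The floors are taken entrywise.

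Let $\tau'$ be either $\tau$ or $\lfloor2\tau\rfloor$, and fix $\ell$. Let $s$ be the number of $a\in[\ell]$ with $\tau'_\ell-\tau'_{a-1}\ge n$. These are the first $s$ values of $a$, so
$$H_\ell(\tau')=ns+\Delta,\qquad\Delta=\sum_{a=s+1}^{\ell}(\tau'_\ell-\tau'_{a-1}).$$
Put $r=h_\ell-ns$. We must show that $r\le\Delta$, and we may assume that $r\ge1$.

For $\tau'=\tau$, this follows at once from (3). For $\tau'=\lfloor2\tau\rfloor$, we have $2(\tau_\ell-\tau_{a-1})\le\tau'_\ell-\tau'_{a-1}+1$. The sum in (3) has at most $r$ terms, so $2r\le\Delta+r$, as required.

Finally, let $n=1$ and $h_\ell\ge1$. Taking $s=h_\ell-1$ and $r=1$ in (3) gives $\tau_\ell-\tau_{h_\ell-1}\ge1$. Hence $\lfloor\tau_\ell\rfloor-\lfloor\tau_{a-1}\rfloor\ge1$ for all $a\le h_\ell$, and $H_\ell(\lfloor\tau\rfloor)\ge h_\ell$. ∎

*Proof of Corollary 1.* The bounds on $p^*$ and the case $n=1$ follow from Theorems 1 and 2.

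If $k_\ell=0$, the minimal real schedule has $\tau_\ell=\tau_{\ell-1}$, because this choice gives $H_\ell=H_{\ell-1}$ (with $H_0=0$). So at most $R$ of its increments are nonzero. Rounding each increment up to an integer decreases no difference $\tau_\ell-\tau_{a-1}$, and it raises $\tau_L$ by at most $R$. Hence $p_{\mathbb Z}\le p_{\mathbb R}+R/n$.

Multiplying $n$ and the configuration by $c$ multiplies the minimal real schedule by $c$. Thus $p_{\mathbb R}$ is unchanged, the gap is at most $R/(cn)$, and the gap is zero if the scaled schedule is integral. ∎

*Proof of Corollary 2.* If $\alpha=1$, then (1) holds exactly when every increment of $\tau$ is at least $n$. Hence $p_{\mathbb R}=p_{\mathbb Z}=L$.

Let $\alpha<1$. For the upper bound, take $\tau_\ell=n(1+\beta^{-1}\ln\ell)$ for $\ell\ge1$. The function $\psi(x)=\min\{1,\beta^{-1}\ln(1/x)\}$, with $\psi(0)=1$, is nonincreasing on $[0,1]$. Its integral is $(1-e^{-\beta})/\beta=\alpha$. Therefore
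$$H_\ell(\tau)=n\sum_{a=0}^{\ell-1}\psi(a/\ell)\ge\alpha n\ell .$$
So $p_{\mathbb R}\le1+\beta^{-1}\ln L$, and Corollary 1 gives the upper bound.

For the lower bound, put $\gamma=\alpha-e^{-\beta}$, which is positive because $e^\beta-1>\beta$. The tangent at $x=\beta$ to the concave function $1-e^{-x}$ gives $1-e^{-x}\le\beta\gamma+e^{-\beta}x$. For a nonempty set $D=\{d_1<\dots<d_q\}$, apply this with $x=\ln(d_i/d_{i-1})$ to obtain
$$\Phi\big((\lfloor\ell\rfloor_D)_{\ell}\big)=1+\sum_{i=2}^q\Big(1-\frac{d_{i-1}}{d_i}\Big)\le1+\beta\gamma|D|+e^{-\beta}\ln L .$$
The resulting bound also holds for the empty set. Integrate it over the sets $D_\theta$ of the minimal real schedule. By Lemma 1 and the monotonicity of $\Phi$,
$$\alpha n\ln L\le\Phi(h)\le\Phi(H(\tau))\le n+\beta\gamma\,np_{\mathbb R}+ne^{-\beta}\ln L .$$
Rearranging gives $p^*\ge p_{\mathbb R}\ge\beta^{-1}\ln L-1/(\beta\gamma)$. ∎

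*Proof of Corollary 3.* If $p^*\le p$, the minimal real schedule has $\tau_L\le np$. By Lemma 1, every $D_\theta$ has at most $p$ elements, and
$$\sum_\ell w_\ell h_\ell\le\int_0^n\sum_\ell w_\ell\lfloor\ell\rfloor_{D_\theta}\,d\theta\le n\max_{|D|\le p}\sum_\ell w_\ell\lfloor\ell\rfloor_D .$$
Conversely, the integer schedule $\tau_\ell=n\,|D\cap[\ell]|$ has $H_\ell(\tau)=n\lfloor\ell\rfloor_D$. By Theorem 1, the configuration with $h_\ell=n\lfloor\ell\rfloor_D$ has $p^*\le|D|$. ∎
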